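\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal N}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\title{The Trek Connectivity of a Species Network:\\ Generic Identifiability from Gene Quartets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Network Multispecies Coalescent, gene quartet probabilities generically determine the tree of blobs of a binary species network, which records the groups of taxa joined to the rest by a single edge. We show that the same data determine connectivity of every order. On a network of any level, binary or not, with one sample per taxon and generic numerical parameters, the largest number of independent treks (up-down paths) between any two disjoint sets of taxa is identifiable. It equals one plus a rank-like invariant of a tensor of quartet concordance factors. The value 1 gives the tree of blobs theorem, while larger values describe the interior of blobs. It follows that, for generic parameters, one can identify which splits of the taxa are separated by two nodes once stacked hybrid nodes and parallel edges are merged. On a tree-child network, the minimum cut size of every split is generically identifiable.
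\end{abstract}

\section{Introduction}

Gene trees may disagree because of incomplete lineage sorting, and also because of gene flow between species. The Network Multispecies Coalescent (NMSC) models both causes \cite{YDN}. Many methods based on this model summarize gene trees by quartet concordance factors ($CF$s), the probabilities of the three unrooted topologies on each set of four taxa. The true network need not belong to any convenient class, so it is important to know what $CF$s determine about an arbitrary network.

The basic result of this kind is due to Allman, Ba\~nos, Mitchell and Rhodes \cite{ABMR}. For any binary network with generic numerical parameters, the $CF$s determine the reduced unrooted tree of blobs. Equivalently, they determine which splits of the taxa come from a cut edge. That theorem underlies the method TINNiK \cite{TINNIK}, and Frohn et al.\ \cite{Frohn} have reduced the number of 4-taxon subnetworks needed for the reconstruction. The tree of blobs, however, shows a simple cycle and a densely connected blob in the same way.

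The results we know of that describe the inside of a blob restrict its structure. Level-1 networks are well understood \cite{SLA,Banos,ABGR}, and 5-taxon gene trees reveal further features of them \cite{Cummings}. Rhodes et al.\ \cite{RBXA} identify the circular order around an outer-labeled planar blob. Holtgrefe et al.\ \cite{Holtgrefe} identify a canonical form for a class of level-2 networks, and Allman et al.\ \cite{AABR} identify galled tree-child blobs without small cycles. The last work also detects whether an arbitrary 3-blob is trivial, given two samples from each group of taxa around it.

\medskip

Here we keep the data and the genericity hypothesis of \cite{ABMR}, drop the assumption that the network is binary, and strengthen the conclusion. For disjoint sets of taxa $A,B$, let $\kappa(A,B)$ be the largest number of paths that rise from $A$ and then descend to $B$, such that no two rising parts meet and no two descending parts meet. This \emph{trek connectivity} counts separate channels of shared ancestry. On a binary network, a split has trek connectivity 1 exactly when it comes from a cut edge. We prove that for generic parameters
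\[
\kappa(A,B)=1+\sigma(D_{A,B})\qquad\text{for all }A,B,
\]
where $D_{A,B}$ is the tensor with entries $CF_{ab|a'b'}-CF_{ab'|a'b}$, and $\sigma$ is the least total codimension of a pair of subspaces on which the tensor vanishes. The inequality $\kappa\ge 1+\sigma$ holds for all parameters.

Thus the whole function $\kappa$ is generically identifiable, whereas the tree of blobs records only the splits on which it equals 1. We then deduce the generic identifiability of ordinary cut sizes in the graph. Sizes up to two are obtained for every network after stacked hybrid nodes and parallel edges are merged, and all sizes are obtained for tree-child networks. We do not recover complete topologies, so this complements the results for special classes cited above.

Several ingredients are borrowed. Trek connectivity and the associated separators come from Sullivant, Talaska and Draisma \cite{STD}, who showed that they give the generic ranks of covariance submatrices in Gaussian graphical models. In population genetics, ranks of matrices of $f_4$-statistics \cite{Patterson} are similarly used to bound the number of streams of ancestry between two groups \cite{Reich}. The invariant $\sigma$ is a variant of slice rank, in the dual form given by Sawin and Tao \cite{ST}. The use of exchangeable lineages, and of analyticity to reduce a generic claim to one parameter choice, follows \cite{ABMR}.

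The Gaussian theorem does not apply directly to $CF$s. A covariance is a sum over treks, while a $CF$ depends on a competition among six pairs of lineages to coalesce first. We handle this by finding signed combinations of taxa for which the competition cancels exactly, at all edge lengths. For the opposite inequality we shrink the edges and show that a rescaled limit of the $CF$ tensor consists of the $2\times2$ minors of a matrix of rank at least $\kappa(A,B)$.

\medskip

Section \ref{sec:models} sets out the definitions and the model. Section \ref{sec:CF} proves the formula for $\kappa$ through an analysis of the coalescent. Section \ref{sec:cuts} is combinatorial, and compares $\kappa$ with minimum cuts. Section \ref{sec:main} assembles the identifiability theorem and gives examples showing its reach and its limits.

\section{Networks and models}\label{sec:models}

\subsection{Phylogenetic networks}

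\begin{definition}\label{def:net}
A \emph{network} $\N$ on a taxon set $X$, $|X|\ge4$, is a finite directed acyclic graph, possibly with parallel edges, such that:
\begin{enumerate}
\item exactly one node, the \emph{root} $\rho$, has in-degree 0;
\item the nodes of out-degree 0, or \emph{leaves}, have in-degree 1 and are identified with $X$;
\item each node of in-degree at least 2, called a \emph{hybrid node}, has out-degree 1.
\end{enumerate}
It is \emph{binary} if $\rho$ has degree 2 and all other non-leaf nodes have degree 3. It is \emph{tree-child} if every non-leaf node has a non-hybrid child.
\end{definition}

We fix a numbering $V=\{v_1,\dots,v_n\}$ of the nodes in which children precede their parents, so that $v_n=\rho$. We call $i$ the \emph{index} of $v_i$.

The numerical parameters are a length $\ell_e>0$, in coalescent units, and a probability $\gamma_e>0$ for each edge $e$. The $\gamma_e$ sum to 1 over the edges entering any non-root node. All our results remain valid if a chosen set of edges entering hybrid nodes is instead constrained to have length 0. In either case the parameter space $\Theta$ is a convex open subset of an affine space. A statement holds for \emph{generic} parameters if it holds outside a subset of $\Theta$ of measure zero.

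\subsection{Cuts, treks, and separators}

Throughout, $A$ and $B$ are disjoint nonempty subsets of $X$. They form a \emph{split} $A|B$ if $A\cup B=X$.

\begin{definition}
The \emph{cut size} $\lambda(A,B)$ is the least size of a set of nodes, possibly including leaves, that meets every undirected path from $A$ to $B$.
\end{definition}

By Menger's theorem, $\lambda(A,B)$ is also the largest number of node-disjoint undirected paths from $A$ to $B$. On a binary network, edge-disjoint paths between leaves are node-disjoint. In that case $\lambda(A,B)$ is therefore the least number of \emph{edges} whose deletion separates $A$ from $B$.

A \emph{blob} is a 2-edge-connected component of the undirected graph. For a binary network, the \emph{level} is the largest number of hybrid nodes in one blob. The reduced unrooted tree of blobs of \cite{ABMR}, which we simply call the \emph{tree of blobs}, is the unrooted phylogenetic tree on $X$ whose splits are those with $\lambda=1$.

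The next notions, from \cite{STD}, take the directions of edges into account.

\begin{definition}
A \emph{trek} from $A$ to $B$ is a pair $(L,R)$ of directed paths with the same initial node, the \emph{top}, such that the \emph{left side} $L$ ends in $A$ and the \emph{right side} $R$ ends in $B$. A family of treks is \emph{independent} if its left sides are pairwise node-disjoint and its right sides are pairwise node-disjoint. The \emph{trek connectivity} $\kappa(A,B)$ is the largest size of an independent family.
\end{definition}

Thus $1\le\kappa(A,B)\le\min(|A|,|B|)$. A trek is \emph{simple} if its sides share only the top. Any trek can be made simple by moving its top to the last node common to both sides, and doing so preserves independence. The top of a simple trek has two distinct children, so it is not hybrid.

\begin{definition}
A \emph{separator} for $A,B$ is a pair $(C_A,C_B)$ of sets of nodes such that every trek $(L,R)$ from $A$ to $B$ has $L$ meeting $C_A$ or $R$ meeting $C_B$. Its \emph{size} is $|C_A|+|C_B|$.
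\end{definition}

\begin{lemma}[\cite{STD}]\label{lem:menger}
The least size of a separator for $A,B$ is $\kappa(A,B)$.
\end{lemma}

\begin{proof}
Take two copies of $\N$, reverse the edges of the first, and add an edge from each node of the first copy to the same node of the second. Treks correspond to directed paths from the first copy of $A$ to the second copy of $B$. Independent families correspond to node-disjoint paths, and separators to sets of nodes meeting all such paths. Menger's theorem gives the claim.
\end{proof}

Given a separator, let $U_A$ be the set of nodes from which some directed path to $A$ avoids $C_A$, endpoints included. Define $U_B$ in the same way from $B$ and $C_B$. A node in both sets would be the top of a trek violating the separator condition, so
\begin{equation}\label{eq:UU}
U_A\cap U_B=\emptyset .
\end{equation}

\subsection{The coalescent model and contrast tensors}\label{ssec:model}

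Under the NMSC, one gene lineage starts at each leaf and moves toward the root. It is convenient to generate the process in steps. In step $i<n$, each lineage at $v_i$ independently chooses an edge $e$ entering $v_i$, with probability $\gamma_e$. Within $e$, each pair of lineages coalesces at rate 1 for time $\ell_e$, and the remaining lineages arrive at the parent node of $e$. In step $n$, the lineages at $\rho$ coalesce for unlimited time. The probability that the resulting unrooted gene tree displays the quartet $ab|cd$ is the \emph{concordance factor} $CF_{ab|cd}$. It can be computed by running the process with only these four lineages.

The random path from a node $u$ to $\rho$ taken by a single lineage is its \emph{route}. Let $p_u(v)$ be the probability that this route visits $v$. We regard nodes as basis vectors of $\CC^V$, so that $\CC^A$ and $\CC^B$ are subspaces of $\CC^V$. For $x=\sum_u x_u u$, put
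\[
p_x(v)=\sum_u x_u\,p_u(v),\qquad m(x)=\sum_u x_u=p_x(\rho).
\]

\begin{definition}
The \emph{contrast tensor} $D=D_{A,B}$ is the multilinear form on $\CC^A\times\CC^A\times\CC^B\times\CC^B$ whose values on taxa are
\[
D(a,a',b,b')=CF_{ab|a'b'}-CF_{ab'|a'b}
\]
if $a\ne a'$ and $b\ne b'$, and 0 otherwise.
\end{definition}

This form is alternating in its first two arguments and in its last two. Interchanging $A$ and $B$ only interchanges the two pairs of arguments.

To interpret $D$, start lineages $1,2,3,4$ at $a,a',b,b'$. Let $\chi$ be $1$, $-1$ or $0$ according as their quartet is $13|24$, $14|23$ or $12|34$. Then
\begin{equation}\label{eq:chi}
D(a,a',b,b')=\EE\,\chi .
\end{equation}
Equation \eqref{eq:chi} also holds if $a=a'$ or $b=b'$, since two lineages started at one leaf are exchangeable and both sides are 0. The value of $\chi$ is determined by the first pair to coalesce, because that pair forms a cherry. Given that all four lineages reach $\rho$ without coalescing, $\chi$ has mean 0.

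\begin{definition}
For a multilinear form $D$ on $\CC^A\times\CC^A\times\CC^B\times\CC^B$, the \emph{vanishing codimension} $\sigma(D)$ is the minimum of
\[
\codim V_A+\codim V_B
\]
over all subspaces $V_A\subseteq\CC^A$ and $V_B\subseteq\CC^B$ such that $D$ is zero on $V_A\times V_A\times V_B\times V_B$.
\end{definition}

Note that $\sigma(D)=0$ exactly when $D=0$. Invertible linear changes of coordinates on $\CC^A$ and $\CC^B$ leave $\sigma$ unchanged.

\begin{lemma}\label{lem:closed}
For each integer $r$, the set $Z_r=\{D:\sigma(D)\le r\}$ is the zero set of a collection of polynomials. In particular it is closed.
\end{lemma}

\begin{proof}
Fix two codimensions with sum at most $r$. The triples $(D,V_A,V_B)$ with these codimensions that satisfy the vanishing condition form a Zariski closed subset of the product of the space of forms with two Grassmannians. Grassmannians are projective varieties, so the projection of this subset to the first factor is Zariski closed. The set $Z_r$ is a finite union of such projections.
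\end{proof}

\section{Trek connectivity from concordance factors}\label{sec:CF}

We first show that every separator forces the contrast tensor to vanish on large subspaces. The final cancellation in the proof is of the kind used for non-intersecting paths by Lindstr\"om \cite{Lindstrom} and Gessel and Viennot \cite{GV}.

\begin{proposition}\label{prop:upper}
For every network and all numerical parameters, $\sigma(D_{A,B})\le\kappa(A,B)-1$.
\end{proposition}

\begin{proof}
Let $(C_A,C_B)$ be a separator of size $\kappa(A,B)$. By \eqref{eq:UU}, after interchanging $A$ and $B$ if necessary, we may assume $\rho\notin U_A$. Then every route from $A$ meets $C_A$. Let $z=v_j$ be the node of $C_A$ with largest index.

For $a\in A$ and $c\in C_A$, let $q_a(c)$ be the probability that $c$ is the first node of $C_A$ on the route from $a$. Define $q_b(c)$ for $b\in B$ and $c\in C_B$ likewise, and extend both linearly in the subscript. Set
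\begin{align*}
V_A&=\{x\in\CC^A: q_x(c)=0\text{ for all }c\in C_A\smallsetminus\{z\}\},\\
V_B&=\{y\in\CC^B: q_y(c)=0\text{ for all }c\in C_B\}.
\end{align*}
Their codimensions sum to at most $\kappa(A,B)-1$. Fix $x,x'\in V_A$ and $y,y'\in V_B$. We must show that $D(x,x',y,y')=0$.

We claim that for each $i<j$,
\begin{equation}\label{eq:either}
p_x(v_i)=p_{x'}(v_i)=0\qquad\text{or}\qquad p_y(v_i)=p_{y'}(v_i)=0 .
\end{equation}
Suppose $v_i\notin U_A$. A route from $A$ that visits $v_i$ then meets $C_A$ at or before $v_i$. Conditioning on the first such node gives
\[
p_x(v_i)=\sum_{c\in C_A}q_x(c)\,p_c(v_i)=q_x(z)\,p_z(v_i).
\]
This is 0, since indices increase along routes and $i<j$. The same holds for $x'$. If instead $v_i\in U_A$, then $v_i\notin U_B$ by \eqref{eq:UU}. In that case $p_y(v_i)=\sum_{c\in C_B}q_y(c)p_c(v_i)=0$, and likewise for $y'$. This proves \eqref{eq:either}.

Next we express the steps of the NMSC as linear maps. For one lineage, step $i<n$ is the map $M_i$ on $\CC^V$ that sends $v_i$ to $\sum_{e=(u,v_i)}\gamma_e u$ and fixes all other nodes. For $w\in\CC^V$ write $w^{(i)}=M_{i-1}\cdots M_1w$. If $u$ is a node, then $u^{(i)}$ is the distribution of the first node of index at least $i$ on the route from $u$. Hence the coefficient of $v_i$ in $w^{(i)}$ is $p_w(v_i)$.

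A \emph{configuration} lists the positions of four lineages that have not coalesced, and is a basis vector of $(\CC^V)^{\otimes4}$. Let the linear map $T_i$ send a configuration to the sum of the possible configurations after step $i$, each weighted by the probability of reaching it with no coalescence. Let the linear functional $r_i$ send a configuration to the expectation of $\chi$ times the indicator that a coalescence occurs in step $i$. Decomposing \eqref{eq:chi} according to the step of the first coalescence, and recalling that step $n$ contributes 0, we obtain
\[
D(x,x',y,y')=\sum_{i<n}r_i\,T_{i-1}\cdots T_1\,(x\otimes x'\otimes y\otimes y').
\]
Write $w\wedge w'=w\otimes w'-w'\otimes w$, and put
\[
\omega_i=\big(x^{(i)}\wedge x'^{(i)}\big)\otimes\big(y^{(i)}\wedge y'^{(i)}\big).
\]
Since $D$ is alternating in each pair of arguments,
\begin{equation}\label{eq:transfer}
4D(x,x',y,y')=\sum_{i<n}r_i\,T_{i-1}\cdots T_1\,\omega_1 .
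\end{equation}

Let $i<j$, and consider a configuration with nonzero coefficient in $\omega_i$. By antisymmetry, lineages 1 and 2 are at different nodes, as are lineages 3 and 4. By \eqref{eq:either}, one of these two pairs has no lineage at $v_i$. So at most one lineage is at $v_i$, and no coalescence can occur in step $i$. On such a configuration $r_i$ is 0 and $T_i$ agrees with $M_i^{\otimes4}$. Therefore
\[
r_i\,\omega_i=0\quad\text{and}\quad T_i\,\omega_i=\omega_{i+1}\qquad\text{for }i<j.
\]
By induction, the terms of \eqref{eq:transfer} with $i<j$ vanish, and $T_{j-1}\cdots T_1\omega_1=\omega_j$.

Finally, every route from $A$ meets $C_A$, and all nodes of $C_A$ have index at most $j$. Conditioning once more on the first node of $C_A$ gives
\[
x^{(j)}=\sum_{c\in C_A}q_x(c)\,c^{(j)}=q_x(z)\,z .
\]
Similarly $x'^{(j)}=q_{x'}(z)\,z$. These two vectors are linearly dependent, so $\omega_j=0$, and the remaining terms of \eqref{eq:transfer} vanish too.
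\end{proof}

For the reverse inequality we use the bilinear form
\[
K(x,y)=\sum_{e=(u,v)}\ell_e\,\gamma_e^2\,p_x(v)\,p_y(v).
\]
For taxa $a,b$, the value $K(a,b)$ is the expected total length of the edges shared by their independent routes. Let $H_A\subset\CC^A$ and $H_B\subset\CC^B$ be the hyperplanes on which $m=0$, and let $F$ be the restriction of $K$ to $H_A\times H_B$. The values $F(a-a',b-b')$ are analogs of $f_4$-statistics.

\begin{lemma}\label{lem:limit}
Fix numerical parameters, and let $D_\epsilon$ be the contrast tensor obtained by multiplying every edge length by $\epsilon$. Then $\sigma(D_\epsilon)\ge\rank F$ for all sufficiently small $\epsilon>0$.
\end{lemma}

\begin{proof}
Start four lineages at $a,a',b,b'$, and sample independent routes in advance for them to follow until the first coalescence. Lay the edges end to end in the order of the steps, with their unscaled lengths, to form an interval $[0,\Lambda]$. For a pair $\pi$ of lineages, let $I_\pi(s)$ indicate that both routes use the edge at position $s$. Let $\chi_\pi$ be the value of $\chi$ when $\pi$ coalesces first, so that
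\[
\chi_{13}=\chi_{24}=1,\qquad \chi_{14}=\chi_{23}=-1,\qquad \chi_{12}=\chi_{34}=0 .
\]
Given the routes, and until the first coalescence, $\pi$ coalesces at rate $\epsilon I_\pi(s)$. Thus \eqref{eq:chi} gives
\[
D_\epsilon(a,a',b,b')=\EE\int_0^\Lambda\epsilon\sum_\pi\chi_\pi I_\pi(s)\,
\exp\Big(-\epsilon\int_0^s\sum_{\pi'}I_{\pi'}(t)\,dt\Big)ds .
\]
Expanding the exponential yields $D_\epsilon=\epsilon P+\epsilon^2Q+O(\epsilon^3)$. Here $P$, extended multilinearly, is
\begin{align*}
P(x,x',y,y')={}&K(x,y)\,m(x')m(y')+K(x',y')\,m(x)m(y)\\
&-K(x,y')\,m(x')m(y)-K(x',y)\,m(x)m(y'),
\end{align*}
and
\[
Q(a,a',b,b')=-\sum_{\pi,\pi'}\chi_\pi\,\EE\iint_{t<s}I_\pi(s)I_{\pi'}(t)\,dt\,ds .
\]

We need $Q$ only on $H_A\times H_A\times H_B\times H_B$. If $\pi\cup\pi'$ omits a lineage, then the $(\pi,\pi')$ term does not depend on the taxon at which that lineage starts. Its multilinear extension has a factor of $m$ in the corresponding argument, and so vanishes on these hyperplanes. In the other terms $\pi$ and $\pi'$ are complementary, and $\chi_\pi=\chi_{\pi'}$. The terms $(\pi,\pi')$ and $(\pi',\pi)$ then together integrate over the whole square $[0,\Lambda]^2$, and the expectation factors because the routes are independent. So on these hyperplanes
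\[
Q(x,x',y,y')=F(x,y')F(x',y)-F(x,y)F(x',y').
\]

Now fix $a_0\in A$ and $b_0\in B$. Obtain $\widetilde D_\epsilon$ from $D_\epsilon$ by applying to its arguments the invertible linear maps that fix $a_0$ and $b_0$ and multiply $H_A$ and $H_B$ by $\epsilon^{-1/2}$. Then $\sigma(\widetilde D_\epsilon)=\sigma(D_\epsilon)$. Let $x,x'\in H_A$ and $y,y'\in H_B$. We have $P(x,a_0,y,b_0)=F(x,y)$, while $P$ vanishes whenever at least three of its arguments lie in the hyperplanes. Hence, as $\epsilon\to0$,
\begin{align*}
\widetilde D_\epsilon(x,a_0,y,b_0)&=\epsilon^{-1}D_\epsilon(x,a_0,y,b_0)\to F(x,y),\\
\widetilde D_\epsilon(x,x',y,b_0)&=\epsilon^{-3/2}\,O(\epsilon^2)\to0,\\
\widetilde D_\epsilon(x,a_0,y,y')&=\epsilon^{-3/2}\,O(\epsilon^2)\to0,\\
\widetilde D_\epsilon(x,x',y,y')&=\epsilon^{-2}D_\epsilon(x,x',y,y')\to F(x,y')F(x',y)-F(x,y)F(x',y').
\end{align*}
Values of these four types determine any form that is alternating in each pair of arguments.

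Extend $F$ to a bilinear form $G$ on $\CC^A\times\CC^B$ by setting $G(a_0,b_0)=-1$ and $G(a_0,H_B)=G(H_A,b_0)=0$. Then $\rank G=\rank F+1$. Comparing values of the four types shows that $\widetilde D_\epsilon$ converges to the form given, for arbitrary arguments, by
\[
\Gamma(x,x',y,y')=G(x,y')G(x',y)-G(x,y)G(x',y').
\]
If $\Gamma$ vanishes on $V_A\times V_A\times V_B\times V_B$, then the restriction of $G$ to $V_A\times V_B$ has all $2\times2$ minors zero, and so has rank at most 1. That restriction also has rank at least $\rank G-\codim V_A-\codim V_B$. Therefore $\sigma(\Gamma)\ge\rank G-1=\rank F$. By Lemma \ref{lem:closed} the condition $\sigma\ge\rank F$ is open, so it holds for $\widetilde D_\epsilon$ when $\epsilon$ is small.
\end{proof}

The next lemma adapts one direction of the rank theorem of \cite{STD}. We give a proof because the $\gamma_e$ are constrained to sum to 1, and because we restrict to $H_A\times H_B$.

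\begin{lemma}\label{lem:rank}
There are parameters in $\Theta$ for which $\rank F\ge\kappa(A,B)-1$.
\end{lemma}

\begin{proof}
Let $k=\kappa(A,B)$. Take independent simple treks $(L_i,R_i)$, $1\le i\le k$, with tops $t_i$ and with $L_i$ ending at $a_i$. The tops are distinct, and we order them by increasing index. No node of these treks has index larger than that of $t_k$. We may therefore prepend a directed path from $\rho$ to $t_k$ to both $L_k$ and $R_k$ without losing independence, and so assume $t_k=\rho$. Each $t_i$ with $i<k$ is neither hybrid nor the root. It has a single entering edge $e_i$, and $\gamma_{e_i}=1$.

The determinant of the $k\times k$ matrix $\big(p_{a_i}(t_j)\big)$ is a polynomial in the $\gamma_e$. Since the $L_i$ are node-disjoint, there is a choice of the $\gamma_e$, satisfying the sum constraints but allowing zeros, that gives probability 1 to every edge of every $L_i$. For this choice the route from $a_i$ follows $L_i$ to $t_i$, and afterward visits only nodes of larger index. Then $p_{a_i}(t_i)=1$, and $p_{a_i}(t_j)=0$ for $j<i$, so the determinant is 1.

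This polynomial is thus nonzero on the affine space defined by the sum constraints, and so is its analog for the right sides. Fix positive $\gamma_e$ at which neither vanishes. The map $x\mapsto(p_x(t_1),\dots,p_x(t_k))$ from $\CC^A$ to $\CC^k$ is then onto. Its last coordinate is $m(x)$, so its first $k-1$ coordinates map $H_A$ onto $\CC^{k-1}$. The same is true for $H_B$.

If $e_1,\dots,e_{k-1}$ have length 1 and all other edges have length 0, then
\[
F(x,y)=\sum_{i<k}p_x(t_i)\,p_y(t_i)
\]
has rank $k-1$. A sufficiently small perturbation of the lengths into $\Theta$ does not lower the rank.
\end{proof}

Together these give the central formula.

\begin{theorem}[$CF$ formula for trek connectivity]\label{thm:formula}
Let $\N$ be a network on $X$. Under the NMSC with generic numerical parameters,
\[
\kappa(A,B)=1+\sigma(D_{A,B})
\]
for all disjoint nonempty $A,B\subset X$.
\end{theorem}

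\begin{proof}
Fix $A,B$, and let $k=\kappa(A,B)$. By Lemmas \ref{lem:rank} and \ref{lem:limit}, there is a point of $\Theta$ at which $D_{A,B}\notin Z_{k-2}$. By Lemma \ref{lem:closed}, some polynomial $f$ vanishes on $Z_{k-2}$ but not at this tensor. The $CF$s are polynomials in the $\gamma_e$ and the $\exp(-\ell_e)$. So $f(D_{A,B})$ is an analytic function on the connected set $\Theta$ that is not identically zero, and its zero set has measure zero. Outside that set $\sigma(D_{A,B})\ge k-1$, and Proposition \ref{prop:upper} gives equality. Since there are finitely many pairs $A,B$, the union of their exceptional sets also has measure zero.
\end{proof}

The formula can fail at special parameters. Consider a 4-cycle with taxa in circular order $a,b,a',b'$ and with $a$ below the hybrid node. For $A=\{a,a'\}$ and $B=\{b,b'\}$ we have $\kappa=2$. If $s,t$ are the internal edge lengths of the two displayed quartet trees, then
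\[
D(a,a',b,b')=\gamma(1-e^{-s})-(1-\gamma)(1-e^{-t}),
\]
which is zero when $\gamma=1/2$ and $s=t$.

\section{From trek connectivity to cuts}\label{sec:cuts}

Not every undirected path is a trek, and independent treks may share nodes. So the relationship between $\kappa$ and the cut size $\lambda$ requires an argument in each direction.

\begin{lemma}\label{lem:flow}
On every network, $\kappa(A,B)\le\lambda(A,B)$.
\end{lemma}

\begin{proof}
Take $\kappa(A,B)$ independent simple treks, and send one unit of flow from $A$ to $B$ along each. A node lies on at most one left side and at most one right side. Suppose $v$ lies on two of the treks. Then it is on the left side of one and the right side of the other, so it is not a leaf. It is the top of neither, since a top lies on both sides of its trek.

If $v$ is not hybrid, both treks use its only entering edge. If $v$ is hybrid, both use its only outgoing edge. In either case they traverse this edge in opposite directions. Canceling all opposite traversals leaves an integral flow of value $\kappa(A,B)$ with at most one unit passing through each node. Such a flow contains $\kappa(A,B)$ node-disjoint paths from $A$ to $B$.
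\end{proof}

\begin{proposition}\label{prop:cut}
Let $A|B$ be a split of $X$. Suppose that every non-leaf node of $\N$ has a non-hybrid child or has at least $\kappa(A,B)$ distinct children. Then $\lambda(A,B)=\kappa(A,B)$.
\end{proposition}

\begin{proof}
Among separators of size $\kappa(A,B)$, choose $(C_A,C_B)$ to maximize the sum of the indices in $C_A$ plus the sum of those in $C_B$. Let $C=C_A\cup C_B$, so that $|C|\le\kappa(A,B)$. By Lemma \ref{lem:flow}, it suffices to show that $C$ meets every undirected path from $A$ to $B$.

Let $W=V\smallsetminus(U_A\cup U_B\cup C)$. Since $A\cup B=X$, the set $W$ contains no leaf. Any parent of a node in $U_A$ lies in $U_A\cup C_A$, and similarly for $B$. With \eqref{eq:UU}, this has two consequences:
\begin{enumerate}
\item[(i)] No edge joins $U_A\smallsetminus C$ to $U_B\smallsetminus C$.
\item[(ii)] A child of a node in $W$ lies outside $U_A\cup U_B$, and hence in $W\cup C$.
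\end{enumerate}

We claim that if $w\in W$ has a child $c\in C$, then $c$ is hybrid. Otherwise $w$ is the only parent of $c$. Say $c\in C_A$, and replace $c$ by $w$ in $C_A$. A trek whose left side contains $c$ but not $w$ has top $c$. Its right side meets $C_B$, because $c\notin U_B$ by (ii). The new pair is therefore a separator of the same size with a larger index sum, which is a contradiction.

It follows that every $w\in W$ is a proper ancestor of every node of $C$. Indeed, descend from $w$ within $W$ to a node $w'$ with no child in $W$. By (ii) and the claim, all children of $w'$ are hybrid nodes in $C$. By hypothesis there are at least $\kappa(A,B)\ge|C|$ of them, so they make up all of $C$.

Now suppose an undirected path from $A$ to $B$ avoids $C$. It starts in $U_A$ and ends in $U_B$. Let $w$ be its first node outside $U_A$, and let $u$ be the preceding node. By (i), $w\in W$, and by (ii), $u$ is a parent of $w$. Thus $u$ is a proper ancestor of all of $C$, so a directed path from $\rho$ to $u$ avoids $C$. Since $u\in U_A$, we conclude that $\rho\in U_A$. Reading the undirected path from its other end gives $\rho\in U_B$, contradicting \eqref{eq:UU}.
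\end{proof}

The hypothesis of Proposition \ref{prop:cut} holds for every split of a tree-child network, and for every network when $\kappa(A,B)=1$. To cover $\kappa(A,B)=2$ in general, we merge stacked hybrid nodes and parallel edges.

\begin{definition}
A \emph{simplification} $\N^s$ of $\N$ is obtained by applying the following operations until neither is possible:
\begin{enumerate}
\item Delete one of two parallel edges.
\item Contract an edge $(u,v)$ that is the only edge leaving $u$, unless $u$ is hybrid and $v$ is not.
\end{enumerate}
\end{definition}

Each operation preserves the conditions of Definition \ref{def:net} and lowers the number of edges, so a simplification exists. A binary network with no parallel edges and no edge between two hybrid nodes is its own simplification.

\begin{corollary}\label{cor:two}
Let $\lambda^s$ denote cut size on a simplification $\N^s$ of $\N$, and let $\kappa$ denote trek connectivity on $\N$. Then for every split $A|B$,
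\[
\min\{\lambda^s(A,B),3\}=\min\{\kappa(A,B),3\}.
\]
\end{corollary}

\begin{proof}
The first operation does not change the node sequences of directed paths, so it preserves $\kappa$. For the second, every directed path to a leaf that contains $u$ also contains $v$. Two sides therefore meet after the contraction exactly when they met before. Moreover, every trek of the contracted network is the image of a trek, with a top at the merged node lifted to $v$. Hence $\N$ and $\N^s$ have the same trek connectivity.

In $\N^s$, each non-leaf node either has at least two distinct children or is a hybrid node with a non-hybrid child. If $\kappa(A,B)\le2$, Proposition \ref{prop:cut} thus gives $\lambda^s(A,B)=\kappa(A,B)$. If $\kappa(A,B)\ge3$, Lemma \ref{lem:flow} gives $\lambda^s(A,B)\ge3$.
\end{proof}

\section{Main result}\label{sec:main}

We can now state what gene quartets determine. In each part of the theorem, the feature is recovered by a single function of the $CF$s that does not depend on the network.

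\begin{theorem}\label{thm:main}
Let $\N$ be a network on $X$, of any level and not necessarily binary. Under the NMSC with one sample per taxon and generic numerical parameters, the following are identifiable from the distribution of gene quartet topologies:
\begin{enumerate}
\item The trek connectivity $\kappa(A,B)$, for all disjoint nonempty $A,B\subset X$.
\item The splits of cut size 1. If $\N$ is binary, these give its tree of blobs.
\item The splits of cut size 2 on any simplification of $\N$. If $\N$ is binary, with no parallel edges and no edge between hybrid nodes, these are the splits whose minimum edge cut in $\N$ has two edges.
\item The cut size $\lambda(A,B)$ of every split, provided $\N$ is tree-child.
\end{enumerate}
\end{theorem}

\begin{proof}
The tensors $D_{A,B}$ are computed from the $CF$s of sets of four distinct taxa, so Theorem \ref{thm:formula} gives part 1. By Lemma \ref{lem:flow} and Proposition \ref{prop:cut}, a split has $\lambda=1$ exactly when it has $\kappa=1$, which gives part 2. Part 3 follows from Corollary \ref{cor:two}, and part 4 from Proposition \ref{prop:cut}.
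\end{proof}

For binary networks, part 2 is the main theorem of \cite{ABMR}. Part 1 gives strictly more information, even if that theorem is applied to every subset of the taxa.

\begin{example}
Let $X=A\sqcup B$ with $|A|=|B|=k\ge3$, and let $2\le r\le k$. We build a binary network $\N_r$. Start with a rooted binary tree with tips $s_1,\dots,s_r$. Make each $s_i$ the root of a binary tree on a copy of $X$ in which $A$ and $B$ are clades. For each $x\in X$, merge the $r$ edges leading to copies of $x$, using $r-1$ hybrid nodes, into one edge leading to $x$.

Every trek from $A$ to $B$ has its top at or above some $s_i$, so $(\{s_1,\dots,s_r\},\emptyset)$ is a separator. Treks with tops $s_1,\dots,s_r$ and pairwise distinct ends are independent. Hence $\kappa(A,B)=r$, and Theorem \ref{thm:main} generically distinguishes $\N_2,\dots,\N_k$ from one another.

On the other hand, each $\N_r$ displays every quartet $xy|zw$, as is seen by routing $x,y$ to $s_1$ and $z,w$ to $s_2$. These networks therefore all have the same displayed quartets, and on every subset of at least four taxa their induced networks have a star as tree of blobs.
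\end{example}

The next example shows that cut sizes are not identifiable on arbitrary binary networks. Thus the simplification in part 3 cannot be omitted, and some hypothesis is needed in part 4. It uses the ambiguity of stacked hybrid nodes noted by Pardi and Scornavacca \cite{PS}.

\begin{example}
On the tree $((a_1,a_2),((b_1,b_2),b_3))$, subdivide the pendant edges of $a_1,a_2,b_1,b_2$ by nodes $u_1,u_2,w_1,w_2$. Add a taxon $h$ below a hybrid node $g$ whose parents $g_1,g_2$ are hybrid. In $\N$, let $g_1$ have parents $u_1,u_2$ and let $g_2$ have parents $w_1,w_2$. In $\N'$, let $g_i$ have parents $u_i,w_i$.

Only the lineage from $h$ uses the added edges. On each network, the three free hybridization parameters correspond diffeomorphically to an arbitrary positive distribution of this lineage over $u_1,u_2,w_1,w_2$. So a diffeomorphism between the two parameter spaces preserves all gene tree topology probabilities.

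Yet the split $\{a_1,a_2,h\}|\{b_1,b_2,b_3\}$ has different cut sizes. In $\N$ it is separated by deleting $(g_2,g)$ and one edge at the root. In $\N'$ it is crossed by three node-disjoint paths: $a_1u_1g_1w_1b_1$, the path $h\,g\,g_2w_2b_2$, and the path from $a_2$ to $b_3$ in the original tree.
\end{example}

Because Proposition \ref{prop:upper} needs no genericity, it also gives a bound on network complexity that holds at every parameter value.

\begin{corollary}
Let $\N$ be a binary network. For all numerical parameters, its level is at least
\[
\min_T\ \max_{A|B}\ \sigma(D_{A,B}),
\]
where $T$ ranges over unrooted binary trees on $X$, and $A|B$ over the splits of $T$.
\end{corollary}

\begin{proof}
Let $k$ be the level. Deleting one edge entering each hybrid node leaves a spanning tree $S$ of $\N$. Pruning unlabeled tips and suppressing nodes of degree 2 gives an unrooted binary tree $T$ on $X$. Each split $A|B$ of $T$ arises from an edge $e$ of $S$. Any other edge of $\N$ joining the two components of $S\smallsetminus\{e\}$ is a deleted edge that lies on a cycle with $e$. All such edges lie in one blob, so there are at most $k$ of them. Thus $\lambda(A,B)\le k+1$, and $\sigma(D_{A,B})\le k$ by Proposition \ref{prop:upper} and Lemma \ref{lem:flow}.
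\end{proof}

\medskip

The formula of Theorem \ref{thm:formula} leads to an estimator. Given $N$ independent gene trees drawn from the NMSC:
\begin{enumerate}
\item Form $\widehat D_{A,B}$ from the observed quartet frequencies.
\item Find the least $r$ for which the Euclidean distance from $\widehat D_{A,B}$ to $Z_r$ is at most $N^{-1/4}$.
\item Estimate $\kappa(A,B)$ by $r+1$.
\end{enumerate}
The error in $\widehat D_{A,B}$ is of order $N^{-1/2}$ in probability, and each $Z_r$ is closed. So $r=\sigma(D_{A,B})$ with probability tending to 1, and the estimator is consistent for generic parameters.

We make no claim that step 2 can be done efficiently. Some saving is possible for small values, since $\kappa(A,B)\ge k$ holds exactly when it holds for some subsets of $A$ and $B$ of size $k$. A practical test of this condition remains to be developed. It also remains open which networks are determined by their trek connectivity. By Theorem \ref{thm:main}, any combinatorial result of that kind would give generic identifiability from gene quartets with one sample per taxon.

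\end{document}
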